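# WEIGHTED $\ell_1$-MINIMIZATION WITH PRIOR INFORMATION: A SQUARE-ROOT LAW FOR THE NUMBER OF MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a vector in $\mathbb R^N$ has at most $L$ nonzero entries outside a known set $\Delta$ of $M$ positions. Miosso et al. observed that giving $\Delta$ small weights lowers the number of measurements needed by iteratively reweighted least squares (IRLS). For a single matrix that must serve every $\Delta$, however, the available guarantees require on the order of $M\log(N/M)$ measurements, as many as without prior information. We show that each known position can be handled with asymptotically one measurement, and we determine the order of the overhead. For $L\ge2$, $N\ge32M$ and $M\ge CL\log^3(eN/L)$, a Gaussian matrix admits successful $\ell_1$ weights for every $\Delta$ when its number of rows reaches

$$M+\Theta\left(\sqrt{LM\,\frac{\log(N/M)}{\log(M/L)}}\right),$$

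and not before. The upper bound comes from a new algorithm that lowers the weights of a few positions outside $\Delta$. The lower bound applies to every choice of weights.

# TABLE OF CONTENTS

1. Introduction to Compressive Sensing with Prior Information
2. One Matrix for All Support Estimates
3. Lemmas on Determinants and Gaussian Matrices
4. New Reweighting Algorithm and the Number of Measurements
5. Conclusion

# CHAPTER 1: INTRODUCTION TO COMPRESSIVE SENSING WITH PRIOR INFORMATION

In compressive sensing, a sparse vector $x\in\mathbb R^N$ is recovered from $y=\Phi x$, where $\Phi$ is an $m\times N$ matrix with $m\le N$. The usual method minimizes $\|z\|_1$ over the solution set $F(y):=\{z:\Phi z=y\}$. Write $z_S$ for the vector that agrees with $z$ on $S$ and vanishes elsewhere. The matrix has the *null space property* of order $K$ with constant $\rho<1$ if

$$\|\eta_S\|_1\le\rho\|\eta_{S^c}\|_1\quad\text{whenever }\Phi\eta=0\text{ and }|S|\le K.\tag{1.1}$$

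This property characterizes the recovery of all $K$-sparse vectors by $\ell_1$-minimization. It requires $m$ to be at least of order $K\log(eN/K)$, and Gaussian matrices attain this order [3, 4].

Now suppose that we are given a set $\Delta$ of $M$ positions, and that $x$ has at most $L$ nonzero entries elsewhere. Put $K:=M+L$. We allow $x$ to vanish on part of $\Delta$, so the prior information may contain errors. If any $M+2L$ columns of $\Phi$ are independent, then $y$ and $\Delta$ determine $x$. In principle, therefore, a known position costs just one measurement.

The standard way to use $\Delta$ is to choose weights $\tau\in[0,\infty)^N$ and solve

$$\min_{z\in F(y)}\|\tau z\|_1,\qquad \tau z:=(\tau_1z_1,\dots,\tau_Nz_N).\tag{1.2}$$

Let $\Phi$ be *Gaussian*, meaning that its entries are independent $N(0,1)$ variables. If $\Delta$ is fixed before $\Phi$ is drawn, then (1.2) is well understood. Take $\tau=0$ on $\Delta$ and $\tau=1$ elsewhere, and project away the columns in $\Delta$. What remains is a Gaussian matrix with $m-M$ rows, so

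$$m=M+O\big(L\log(eN/L)\big)\tag{1.3}$$

measurements suffice. See [1, 10, 12] for results on a fixed $\Delta$.

This argument fails when $\Delta$ depends on $\Phi$. That happens, for example, when $\Delta$ is estimated from earlier noisy data taken with the same device. We therefore ask for the usual uniform guarantee: one matrix should work for every $\Delta$ and every $x$. The question is how much of (1.3) survives.

# CHAPTER 2: ONE MATRIX FOR ALL SUPPORT ESTIMATES

Miosso et al. [13] found in simulations that small weights on $\Delta$ let IRLS succeed with $|\Delta|$ fewer measurements. Popov [16] placed such weights in the algorithm of Daubechies et al. [2]. His convergence analysis assumes (1.1) of order $K$, so it shows no saving in measurements.

Vaswani and Lu [17] and Friedlander et al. [5] obtained weaker sufficient conditions. These still involve restricted isometry constants of order at least $K$. Mansour and Saab [12, Corollary 17] treated Gaussian matrices and all support estimates simultaneously. Their bound is of order $K\log(eN/K)$, however accurate the estimate is. All of these works use weights that are constant outside $\Delta$.

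Call $\tau\in[0,\infty)^N$ *admissible for $\Delta$* if every $x$ with at most $L$ nonzero entries outside $\Delta$ is the unique solution of (1.2) with $y=\Phi x$. Call $\Phi$ *$(M,L)$-universal* if every $\Delta$ of cardinality $M$ has admissible weights. The weights may depend on $\Phi$ and $\Delta$, but not on $x$. Smaller sets $\Delta$ can be padded to cardinality $M$.

Throughout, $1\le L\le M$, logarithms are natural unless a base is shown, and

$$B:=M\log(eN/M),\qquad \lambda:=\log(eN/L).$$

There are at most $e^B$ choices of $\Delta$.

We first note that the customary weights cannot, in general, achieve one measurement per known position. The proof adapts the packing argument of [3].

**Proposition 1.** *Let $M\ge2$ and $N\ge M+L$, and let $\Phi$ be any $m\times N$ matrix. Suppose that every $\Delta$ of cardinality $M$ has admissible weights that are constant outside $\Delta$. Then, with $k:=\lfloor M/2\rfloor$,*

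$$m\ge\frac{k\log(N/k)-L\lambda}{\log(1+M/L)}.$$

Proof: Let $z\in\{0,\pm1\}^N$ have between $L$ and $M$ nonzero entries. Choose a set $S$ of $L$ of them. Choose $\Delta$ disjoint from $S$ and containing the others, and put $U:=\Delta\cup S$.

If $\Phi\eta=0$, then $\eta_U$ and $-\eta_{U^c}$ have the same measurements. Admissibility gives $\|\eta_S\|_1\le\|\eta_{U^c}\|_1$. Hence

$$\|z-\eta\|_1\ge L-\|\eta_S\|_1+\|\eta_{U^c}\|_1\ge L.$$

A greedy selection gives at least $(N/k)^ke^{-L\lambda}$ sets of cardinality $k$ whose symmetric differences have at least $L$ elements. Their indicator vectors are $L$-separated in the ball of radius $k$ of the quotient space $\ell_1^N/\ker\Phi$. That space has dimension at most $m$. Comparing volumes shows that there are at most $(1+2k/L)^m$ such vectors. □

Our main result describes what happens when the weights are unrestricted.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $L\ge2$, $N\ge32M$ and $M\ge CL\lambda^3$. Let $\Phi$ be an $m\times N$ Gaussian matrix, and put*

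$$R:=\sqrt{LM\,\frac{\log(eN/M)}{\log(M/L)}}.$$

*(i) If $m\ge M+CR$, then $\Phi$ is $(M,L)$-universal with probability at least $1-3e^{-(m-M)}$.*

*(ii) If in addition $M\ge L^4\lambda^3$, then the weights in (i) can be computed from $\Phi$ and $\Delta$ in polynomial time.*

*(iii) If $m\le M+cR$, then with probability at least $1-4e^{-c^2R}$ there is a set $\Delta$ of cardinality $M$ for which no weights are admissible.*

When $N/M$ and $M/L$ are fixed positive powers of $M$, the threshold is $M+\Theta(\sqrt{LM})$. For instance, let $L=M^{1/5}$ and $N=M^9$. By Proposition 1, the customary weights need at least $(5-o(1))M$ measurements for every matrix. By Theorem 1, efficiently computable weights need only $M+O(M^{3/5})$, and the exponent $3/5$ is optimal for Gaussian matrices. Theorem 2 below gives upper bounds for all $L\le M$, together with an error estimate for noisy data.

The closest earlier work in method is that of Kelner, Koehler, Meka and Rohatgi [8, 9]. They repair the Lasso by freeing or repeatedly rescaling variables involved in approximate linear dependencies. Their rows are independent samples from a structured covariance. In our problem the dependencies are created by choosing $\Delta$ after seeing $\Phi$, and the main task is to find how many can be created.

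We also use Maurey's empirical method [15] and a coordinatewise test of the kind introduced by Juditsky and Nemirovski [7]. The lower bound combines a second moment with concentration, an idea of Frieze [6]. Related second moments appear in the theory of sparse regression codes [18].

# CHAPTER 3: LEMMAS ON DETERMINANTS AND GAUSSIAN MATRICES

From now on, $\Phi$ is Gaussian with columns $\varphi_1,\dots,\varphi_N$, and $m=M+r\le N$. Almost surely any $m$ columns are independent. For an index set $D$, let $P_D$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{\varphi_j:j\in D\}$. Thus $P_\Delta$ has rank $r$.

We use two standard facts. First, the norm $\chi_d$ of a standard Gaussian vector in $\mathbb R^d$ satisfies the Chernoff bound

$$\mathbb P(\chi_d\le x\sqrt d)\le(\sqrt e\,x)^d.\tag{3.1}$$

Second, a 1-Lipschitz function $f$ of a standard Gaussian vector satisfies

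$$\mathbb P(f\ge\mathbb Ef+x)\le e^{-x^2/2},\qquad \mathbb P(f\le\mathbb Ef-x)\le e^{-x^2/2}.\tag{3.2}$$

The first lemma is Maurey's approximation. Let $X(a,s)$ be the set of averages of $s$ vectors taken, with repetition, from $\{0,\pm ae_1,\dots,\pm ae_N\}$. It has at most $\binom{2N+s}{s}$ elements.

**Lemma 3.1.** *Let $\|v\|_1\le a$. Let $A$ be a matrix whose columns indexed by the support of $v$ have norm at most $b$. Then some $\xi\in X(a,s)$ satisfies $\|A(\xi-v)\|_2\le ab/\sqrt s$.*

Proof: Let $V$ equal $a\operatorname{sign}(v_j)e_j$ with probability $|v_j|/a$, and $0$ with the remaining probability. Then $\mathbb EV=v$. The average $\xi$ of $s$ independent copies of $V$ satisfies $\mathbb E\|A(\xi-v)\|_2^2\le a^2b^2/s$. □

The next lemma measures the progress made by lowering weights.

**Lemma 3.2.** *Let $A$ be positive semidefinite. Suppose that $z_S\ne0$ and $\|(I+A)^{-1}z\|_2\le\frac12\|z_S\|_2$. Let $H$ be diagonal, with entries in $[0,1]$ that are at most $\frac12$ on $S$. Then*

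$$\log\det(I+HAH)\le\log\det(I+A)-\frac{3\|z_S\|_2^2}{16\|z\|_2^2}.$$

Proof: Put $\Pi:=A(I+A)^{-1}=I-(I+A)^{-1}$, so that $0\preceq\Pi\preceq I$. By hypothesis, $\|(\Pi z)_S\|_2\ge\frac12\|z_S\|_2$. The Cauchy–Schwarz inequality gives $(\Pi z)_j^2\le\Pi_{jj}\,z^T\Pi z\le\Pi_{jj}\|z\|_2^2$. Therefore

$$\sum_{j\in S}\Pi_{jj}\ge\frac{\|z_S\|_2^2}{4\|z\|_2^2}.$$

Let $G:=I-H^2$. Since $\det(I+HAH)=\det(I+A-GA)$,

$$\frac{\det(I+HAH)}{\det(I+A)}=\det(I-G^{1/2}\Pi G^{1/2})\le e^{-\operatorname{tr}G\Pi}\le\exp\Big(-\frac34\sum_{j\in S}\Pi_{jj}\Big).\qquad\square$$

We now limit the approximate dependencies that a choice of $\Delta$ can create. Fix a set $X\subset\mathbb R^N$. A *chain* of length $h$, where $1\le h\le r/4$, consists of vectors $\xi_1,\dots,\xi_h\in X$ and index sets

$$\Delta\subset E_1\subset\dots\subset E_h,\qquad|\Delta|=M,\qquad|E_h|\le M+r/4.$$

The inclusions need not be strict. Define $d_i\ge1$ by

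$$d_i^2:=1+\min_{\alpha\in\mathbb R^{i-1}}\Big\{\Big\|\Big(\xi_i-\sum_{k<i}\alpha_k\xi_k\Big)_{E_i^c}\Big\|_2^2+\|\alpha\|_2^2\Big\}.\tag{3.3}$$

This number measures how far $\xi_i$ is from being a consequence of its predecessors. Put $C_0:=10^8$.

**Lemma 3.3.** *Let $r\ge4L$, and let $X$ be a deterministic set with at most $e^r$ elements. With probability at least $1-2e^{-r}$, every chain such that*

$$d_i\ge C_0\quad\text{and}\quad\|P_{E_i}\Phi\xi_i\|_2\le2\sqrt r\qquad(1\le i\le h)\tag{3.4}$$

*satisfies $\sum_i\log d_i^2<8(B/r+\lambda)$.*

Outline of the Proof: Auxiliary Gaussian columns turn the numbers $d_i$ into ordinary distances. We then reveal the matrix along an increasing sequence of subspaces and take a union bound over chains.

Proof: Fix a chain with all $d_i\ge C_0$, and let $\mathcal E$ be the event that the second condition in (3.4) holds for all $i$. Append independent Gaussian columns $\psi_1,\dots,\psi_h$ to $\Phi$, and call the result $\bar\Phi$. In $\mathbb R^{N+h}$, put

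$$\bar\xi_i:=\xi_i+e_{N+i},\qquad U_i:=\operatorname{span}\big(\{e_j:j\in E_i\}\cup\{\bar\xi_k:k<i\}\big).$$

Then $\operatorname{dist}(\bar\xi_i,U_i)=d_i$ and $\dim U_i\le M+r/2$. Also, $U_{i+1}$ contains both $U_i$ and $\bar\xi_i$.

Given $\Phi$, the events $\|P_{E_i}\psi_i\|_2\le2\sqrt r$ are independent. Each has probability at least $3/4$ by Markov's inequality. If all of them occur together with $\mathcal E$, then

$$\operatorname{dist}(\bar\Phi\bar\xi_i,\bar\Phi U_i)\le4\sqrt r\qquad(1\le i\le h).\tag{3.5}$$

Condition on the restriction of $\bar\Phi$ to $U_i$. This determines the first $i-1$ distances in (3.5). The $i$th distance is distributed as $d_i\chi_d$, where $d=m-\dim U_i\ge r/2$. By (3.1), it is at most $4\sqrt r$ with conditional probability at most $(10/d_i)^{r/2}$. Since $d_i\ge C_0$,

$$\mathbb P(\mathcal E)\le(4/3)^h\prod_i(10/d_i)^{r/2}\le e^{-3rh}\exp\Big(-\frac r8\sum_i\log d_i^2\Big).$$

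If the chain violates the conclusion, this is at most $e^{-3rh-B-r\lambda}$.

It remains to count chains of length $h$. There are at most $e^B$ choices of $\Delta$, and at most $(4eN/r)^{r/4}\le e^{r\lambda}$ choices of $E_h\setminus\Delta$. The intermediate sets can be chosen in at most $h^{r/4}\le e^{rh}$ ways, and the vectors in at most $e^{rh}$ ways. The failure probability is therefore at most $\sum_{h\ge1}e^{-rh}\le2e^{-r}$. □

The last two lemmas serve the lower bound. The first shows that a well-chosen $\Delta$ can nearly span many given vectors at once.

**Lemma 3.4.** *Let $N\ge32M$, $1\le r\le M/28$, $1\le h\le5r$ and $0<\delta\le\frac12$. Assume that*

$$\theta:=hr^2/M^2\le\tfrac12,\qquad rh\log(2/\delta)\le B/6.$$

*Let $Z$ be an $m\times h$ Gaussian matrix independent of the last $N-M$ columns of $\Phi$. For $x\ge1$, with probability at least $1-2e^{-x}$, some set $\Delta$ of $M$ of these columns satisfies*

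$$\|P_\Delta Z\|_F^2\le C_2\big(\delta^2rh+\theta M^2/N+\theta r+x\big),$$

*where $C_2$ is an absolute constant and $\|\cdot\|_F$ is the Frobenius norm.*

Outline of the Proof: We construct a law for $Z$ under which a suitable $\Delta$ is planted. A second moment compares this law with the true one, and (3.2) converts the comparison into a high-probability statement.

Proof: Among the last $N-M$ positions, take $M$ disjoint blocks of size $q:=\lfloor N/M\rfloor-1\ge15N/(16M)$. Let $\mathcal D$ be the family of sets with one position from each block. Let $\gamma$ be the standard Gaussian measure on $m\times h$ matrices, and put $\varepsilon:=r/M$.

For $\Delta\in\mathcal D$, let $f_\Delta$ be the density, relative to $\gamma$, of a matrix with independent centered Gaussian columns of covariance

$$\delta^2I+(1-\delta^2)(1+\varepsilon)(I-P_\Delta).$$

Let $f$ be the average of $f_\Delta$ over $\mathcal D$. We claim that

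$$\mathbb E_\Phi\int f^2\,d\gamma\le2\exp\big(5\theta M^2/N+15\theta r\big).\tag{3.6}$$

For $\Delta,\Delta'$ with $k$ common elements, put $I_k:=\mathbb E_\Phi\int f_\Delta f_{\Delta'}\,d\gamma$. For a variance $\sigma<2$, the density of $N(0,\sigma)$ relative to $N(0,1)$ has second moment $(\sigma(2-\sigma))^{-1/2}$. The Cauchy–Schwarz inequality thus gives, for every $k$,

$$I_k\le\delta^{-rh}(1-\varepsilon^2)^{-Mh/2}\le(2/\delta)^{rh}\le e^{B/6}.\tag{3.7}$$

For $k\le M/2$ we need a better bound. Condition on the $k$ common columns. Then $f_\Delta$ and $f_{\Delta'}$ are independent with the same mean $\bar f$, so $I_k=\mathbb E\int\bar f^2d\gamma$. The function $\bar f$ is the density of

$$\sqrt{1-\delta^2}\,Z_0+\delta Z_1,\qquad Z_0:=\sqrt{1+\varepsilon}\,(I-P_\Delta)Z_2,$$

where $Z_1,Z_2$ are independent Gaussian matrices and the other $p:=M-k$ columns of $\Delta$ are still random. The passage from $Z_0$ to this sum is a Markov operation that preserves $\gamma$. By Jensen's inequality, $\int\bar f^2d\gamma\le\int f_0^2d\gamma$, where $f_0$ is the density of $Z_0$.

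Choose an orthonormal basis whose first $k$ vectors span the common columns, and put $\sigma:=1+\varepsilon$. The first $k$ rows of $Z_0$ have independent $N(0,\sigma)$ entries. The remaining $p+r$ rows form an independent block whose law is invariant under orthogonal maps on the left. The Gram matrix $W$ of this block has the Wishart density [14]

$$w_{p,\sigma}(W)=\frac{(\det W)^{(p-h-1)/2}e^{-\operatorname{tr}W/(2\sigma)}}{(2\sigma)^{ph/2}\,\Gamma_h(p/2)},\qquad\Gamma_h(a):=\pi^{h(h-1)/4}\prod_{i=0}^{h-1}\Gamma(a-i/2).$$

Under $\gamma$, the block is also invariant, with Gram density $w_{p+r,1}$. Its relative density is therefore $w_{p,\sigma}/w_{p+r,1}$. The function $w_{p,\sigma}^2/w_{p+r,1}$ is a constant multiple of $w_{p-r,\,\sigma/(2-\sigma)}$. Integrating it and including the first $k$ rows, we obtain

$$\int f_0^2\,d\gamma=\frac{\Gamma_h(\frac{p-r}2)\,\Gamma_h(\frac{p+r}2)}{\Gamma_h(\frac p2)^2}\,(1-\varepsilon^2)^{-Mh/2}\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^{rh/2}.$$

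Here $p-r-h-1\ge M-k-7r\ge M/4$. Since $(\log\Gamma)''(a)\le1/(a-1)$ for $a>1$, the logarithm of the first factor is at most $hr^2/(2(M-k-7r))$. The logarithm of the other two factors is at most

$$\frac{Mh}2(\varepsilon^2+\varepsilon^4)-rh\varepsilon\le-\frac{hr^2}{2M}+\theta r.$$

The leading terms cancel, which is the purpose of the factor $1+\varepsilon$. We are left with

$$\log I_k\le2\theta(k+7r)+\theta r\qquad(k\le M/2).\tag{3.8}$$

For independent uniform $\Delta,\Delta'\in\mathcal D$, the overlap $k$ is binomial with parameters $M$ and $1/q$. Hence

$$\mathbb P(k>M/2)\le(4/q)^{M/2}\le e^{-B/6},\qquad\mathbb Ee^{2\theta k}\le e^{4\theta M/q}\le e^{5\theta M^2/N}.$$

Together with (3.7) and (3.8), this proves (3.6).

By Markov's inequality, with probability at least $1-e^{-x}$ the integral $\int f^2d\gamma$ is at most $e^x$ times the right side of (3.6). Fix columns for which this holds. The function $G(Z):=\min_{\Delta\in\mathcal D}\|P_\Delta Z\|_F$ is 1-Lipschitz.

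Under the law $f\,d\gamma$, we have $\mathbb EG^2\le\delta^2rh$. So the set $\mathcal A:=\{G^2\le2\delta^2rh\}$ has probability at least $\frac12$ under this law. The Cauchy–Schwarz inequality then gives $\gamma(\mathcal A)\ge(4\int f^2d\gamma)^{-1}$. By the lower tail in (3.2),

$$\int G\,d\gamma\le\sqrt{2\delta^2rh}+\sqrt{2\log\Big(4\int f^2d\gamma\Big)}.$$

By the upper tail, $G(Z)$ exceeds its mean by $\sqrt{2x}$ with probability at most $e^{-x}$. The lemma follows. □

**Lemma 3.5.** *There is an absolute constant $c_0>0$ such that, for $d\ge2r$, the smallest singular value of an $r\times d$ Gaussian matrix is at least $c_0\sqrt d$ with probability at least $1-2e^{-8d}$.*

Proof: The matrix $G$ has expected norm at most $\sqrt r+\sqrt d$ [4]. By (3.2), $\|G\|\le6\sqrt d$ except with probability $e^{-8d}$.

Take a $c_0$-net of the unit sphere of $\mathbb R^r$ with at most $(3/c_0)^r$ points. If $\|G\|\le6\sqrt d$ and the conclusion fails, then some net point $u$ has $\|G^Tu\|_2\le7c_0\sqrt d$. By (3.1), this has probability at most $(3/c_0)^{d/2}(12c_0)^d$. For small $c_0$ this is at most $e^{-8d}$. □

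# CHAPTER 4: NEW REWEIGHTING ALGORITHM AND THE NUMBER OF MEASUREMENTS

The algorithm looks for a nearly null vector whose weighted mass is concentrated on a few positions, and it halves the weights there. It does not use $y$. It has two integer parameters. The number $t\in[1,L]$ is the number of positions changed in one step, and $g\ge1$ is the number of nonzero weight levels. Put

$$\kappa:=C_02^{g/2},\qquad\mu:=\frac{32\kappa L}{\sqrt{tr}}.$$

**Algorithm 1.** *Set $\tau^0_j:=0$ if $j\in\Delta$ or $\|P_\Delta\varphi_j\|_2>3\sqrt{gr}$, and set $\tau_j^0:=1$ otherwise. For $n=0,1,\dots$, let $D_n$ be the zero set of $\tau^n$, and put*

$$\|v\|_{(n)}:=\|\tau^nv\|_1+\mu\|P_{D_n}\Phi v\|_2.$$

*Call $v$ $\beta$-concentrated if the sum of the $t$ largest numbers $|\tau_j^nv_j|$ exceeds $\beta\frac tL\|v\|_{(n)}$. Do one of the following.*

*(a) Establish that no vector is $\frac14$-concentrated. Stop and return $\tau:=\tau^n$.*

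*(b) Find a $\frac18$-concentrated vector $v$. Let $S$ consist of $t$ positions outside $D_n$ at which $|\tau^n_jv_j|$ is largest. Obtain $\tau^{n+1}$ by halving the weights on $S$, and then replacing by zero every weight that has reached $2^{-g}$.*

At least one alternative is always available. The gap between $\frac14$ and $\frac18$ allows the search to be approximate. As usual, $\sigma_L(z)_1$ denotes the $\ell_1$-distance from $z$ to the set of $L$-sparse vectors.

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Suppose that $m=M+r\le N$ and*

$$r\ge C_1\left(\sqrt{\frac{LB}g}+16^g\,\frac{L^2\lambda}t\right).\tag{4.1}$$

*Then, with probability at least $1-3e^{-r}$, the following hold for every $\Delta$ of cardinality $M$ and every run of Algorithm 1.*

*(i) The algorithm stops after at most $gr/(16t)$ updates. The zero set $D$ of $\tau$ contains $\Delta$ and has at most $M+r/4$ elements.*

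*(ii) For all $v\in\mathbb R^N$ and $|S|\le L$,*

$$\|(\tau v)_S\|_1\le\tfrac14\big(\|\tau v\|_1+\mu\|\Phi v\|_2\big).\tag{4.2}$$

*(iii) The weights $\tau$ are admissible for $\Delta$. Moreover, let $x\in\mathbb R^N$ and $e\in\mathbb R^m$ be arbitrary, and put $y=\Phi x+e$. Then every minimizer $\hat x$ of $\|\tau z\|_1+\mu\|\Phi z-y\|_2$ satisfies*

$$\|\tau(\hat x-x)\|_1+\mu\|\Phi(\hat x-x)\|_2\le4\sigma_L(x_{\Delta^c})_1+4\mu\|e\|_2.\tag{4.3}$$

*(iv) If $t=1$, the algorithm can be run in polynomial time.*

Outline of the Proof: We record the dependencies that the algorithm meets and follow a logarithmic determinant. Each update lowers it by a fixed amount. It rises only when a new dependency is recorded, and Lemma 3.3 limits the total rise.

Proof: Taking $C_1$ large, we may assume that $r\ge16L$ and $r\ge\log N$. We first specify the event on which we work.

For fixed $\Delta$, the norms $\|P_\Delta\varphi_j\|_2$ with $j\notin\Delta$ are independent copies of $\chi_r$. By (3.2), each exceeds $3\sqrt{gr}$ with probability at most $e^{-2gr}$. The probability that some $\Delta$ has at least $r/8$ such columns is therefore at most

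$$e^B(Ne^{-2gr})^{\lceil r/8\rceil}\le e^{B-gr^2/8}\le e^{-r}.$$

Next put

$$a:=\frac{32\cdot2^g\kappa L}{\sqrt t},\qquad s:=\lceil10ga^2\rceil,\qquad X:=X(a,s).$$

We have $s\ge L$, and $s$ is at most an absolute constant times $16^gL^2/t$. Thus $\log|X|\le3s\lambda\le r$ by (4.1). With probability at least $1-3e^{-r}$, we therefore have $|D_0|\le M+r/8$ for all $\Delta$, and the conclusion of Lemma 3.3 holds for $X$. The rest of the proof is deterministic.

(i) Put $n_*:=\lceil gr/(16t)\rceil$. The first $n_*$ updates involve at most $tn_*\le gr/8$ halvings, and each new zero requires $g$ of them. Hence

$$|D_n|\le M+r/4\qquad(n\le n_*).\tag{4.4}$$

Suppose, for a contradiction, that the algorithm performs $n_*$ updates.

Consider an update with index $n<n_*$, vector $v$ and set $S$. The entries of $v$ on $D_n$ play no role, so we set them to zero. Put $z:=\tau^nv$, and scale $v$ so that $\|z_S\|_2=4\kappa$. Concentration gives

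$$\|v\|_{(n)}<\frac{8L}t\|z_S\|_1\le\frac{32\kappa L}{\sqrt t}.$$

It follows that $\|P_{D_n}\Phi v\|_2\le\sqrt r$. Since the nonzero weights exceed $2^{-g}$, it also follows that $\|v\|_1\le a$. Every entry of $z$ outside $S$ has modulus at most $\|z_S\|_1/t$, so

$$\|z\|_2^2\le\|z_S\|_2^2+\frac{\|z_S\|_1}t\|z\|_1\le\frac{9L}t\|z_S\|_2^2.\tag{4.5}$$

Apply Lemma 3.1 to the matrix obtained by stacking $I$ and $r^{-1/2}P_{D_n}\Phi$. Its columns outside $D_n$ have squared norm at most $1+9g\le10g$. We obtain $\xi\in X$ with

$$\|\xi-v\|_2\le1,\qquad\|P_{D_n}\Phi\xi\|_2\le2\sqrt r.\tag{4.6}$$

For the analysis, keep a list of recorded vectors, initially empty. Let $Y$ be the matrix whose columns are the recorded vectors multiplied entrywise by the current weights. Define

$$J:=\log\det(I+YY^T).$$

This quantity starts at zero and is never negative.

Just before the update, put $u:=\tau^n\xi$. If $u^T(I+YY^T)^{-1}u>\kappa^2$, record $\xi$ as the next vector $\xi_i$, and put $E_i:=D_n$. Recording raises $J$ by $\log(1+u^T(I+YY^T)^{-1}u)$. The ridge regression identity states that

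$$u^T(I+YY^T)^{-1}u=\min_\alpha\big\{\|u-Y\alpha\|_2^2+\|\alpha\|_2^2\big\}.$$

The weights are at most one and vanish on $E_i$, so this minimum is at most $d_i^2-1$, with $d_i$ as in (3.3). Thus $d_i>\kappa$, and $J$ rises by at most $\log d_i^2$.

Whether or not $\xi$ was recorded, the resulting matrix $A:=YY^T$ satisfies $u^T(I+A)^{-1}u\le\kappa^2$. Indeed, after a recording we have $A\succeq uu^T$, so this expression is less than one. By (4.6), $\|z-u\|_2\le1$, and hence

$$\|(I+A)^{-1}z\|_2\le\kappa+1\le\tfrac12\|z_S\|_2.$$

The weight update replaces $A$ by $HAH$, with $H$ as in Lemma 3.2. By that lemma and (4.5), it lowers $J$ by at least $t/(48L)$.

Since $J$ remains nonnegative after $n_*$ updates, (4.1) gives

$$\sum_i\log d_i^2\ge\frac{n_*t}{48L}\ge\frac{gr}{768L}\ge8(B/r+\lambda).$$

Take the shortest initial part of the list for which the sum reaches $8(B/r+\lambda)$. Each term exceeds $\log\kappa^2\ge g\log2$. The length of this part is therefore at most $1+r/(768L\log2)\le r/4$.

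By (4.4) it is a chain. By (4.6) and $d_i>\kappa\ge C_0$, it satisfies (3.4). This contradicts Lemma 3.3. So there are fewer than $n_*$ updates, and (4.4) bounds $|D|$.

(ii) The sum of the $L$ largest numbers $|\tau_jv_j|$ is at most $L/t$ times the sum of the $t$ largest. Now use the stopping rule and $\|P_D\Phi v\|_2\le\|\Phi v\|_2$.

(iii) Let $\hat x$ be any vector with

$$\|\tau\hat x\|_1+\mu\|\Phi\hat x-y\|_2\le\|\tau x\|_1+\mu\|e\|_2.$$

Put $v:=\hat x-x$, and let $S$ index the $L$ entries of $\tau x$ of largest modulus. The triangle inequality gives

$$\|\tau\hat x\|_1-\|\tau x\|_1\ge\|\tau v\|_1-2\|(\tau v)_S\|_1-2\sigma_L(\tau x)_1$$

and $\|\Phi\hat x-y\|_2\ge\|\Phi v\|_2-\|e\|_2$. Therefore

$$\|\tau v\|_1+\mu\|\Phi v\|_2-2\|(\tau v)_S\|_1\le2\sigma_L(\tau x)_1+2\mu\|e\|_2.$$

Now (4.3) follows from (4.2) and $\sigma_L(\tau x)_1\le\sigma_L(x_{\Delta^c})_1$.

If $e=0$ and $x_{\Delta^c}$ is $L$-sparse, the same argument applies to any solution $\hat x$ of (1.2). It shows that $v$ is a null vector supported on $D$. Since $|D|\le m$, we get $v=0$. Thus $\tau$ is admissible.

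(iv) For each $j\notin D_n$, minimize the convex function $\|v\|_{(n)}$ subject to $\tau_j^nv_j=1$, to within a factor of two. If a value below $8L$ is found, alternative (b) applies. Otherwise all the minima are at least $4L$, and alternative (a) applies. By (i), at most $N(gr+1)$ such programs are solved. ∎

The case $g=1$ is especially simple, because all weights are then $0$ or $1$. Taking $t=L$ shows that

$$m=M+O\big(\sqrt{LM\log(eN/M)}+L\log(eN/L)\big)$$

measurements suffice for all $L\le M$. One only has to add a few positions to $\Delta$, although there is no reason to think that they belong to the support. Taking $t=1$ finds such positions in polynomial time, with $L^2$ in place of $L$ in the last term.

The weights can be used directly in IRLS.

**Corollary.** *On the event of Theorem 2, let $x_{\Delta^c}$ be $L$-sparse and let $y=\Phi x$. Start from $w^0_j:=\tau_j^2$ and $\varepsilon_0:=\infty$, and define*

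$$x^{n+1}:=\arg\min_{z\in F(y)}\sum_jw_j^nz_j^2,$$

$$\varepsilon_{n+1}:=\min\Big(\varepsilon_n,\frac{\sigma_L(\tau x^{n+1})_1}{N-|D|}\Big),\qquad w_j^{n+1}:=\frac{\tau_j^2}{\max(\tau_j|x_j^{n+1}|,\varepsilon_{n+1})}.$$

*Stop if $\varepsilon_{n+1}=0$. Then the iteration either stops at $x$ or converges to $x$ at a global linear rate.*

Proof: Let $\Psi$ have columns $P_D\varphi_j/\tau_j$ for $j\notin D$. The map $z\mapsto(\tau_jz_j)_{j\notin D}$ is an affine bijection from $F(y)$ onto $\{u:\Psi u=P_Dy\}$. By (4.2), $\Psi$ satisfies (1.1) of order $L$ with $\rho=\frac13$.

Under this bijection, the iteration becomes Algorithm 1 of Kümmerle, Mayrink Verdun and Stöger [11] for $\Psi$. Their Theorem 3.2 states that this algorithm converges to an $L$-sparse solution at a global linear rate whenever (1.1) holds with order $L$ and $\rho<\frac12$. If $\varepsilon_{n+1}=0$, the current iterate corresponds to an $L$-sparse solution, which is unique by (1.1). □

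We can now prove the main result.

**Proof of Theorem 1:** Put $u:=M/L\ge C$. Then $R\ge L\sqrt{u/\log u}$. The constant $c$ is chosen small first, and $C$ is then chosen large.

(i) Apply Theorem 2 with $t=L$ and $g:=\lceil(\log_2u)/32\rceil$. The first term in (4.1) is $O(R)$. Since $\lambda\le u^{1/3}$, the second satisfies

$$16^gL\lambda\le16Lu^{1/8+1/3}=16Lu^{11/24}=O(R).$$

Thus (4.1) holds when $r\ge CR$.

(ii) Take $t=1$ with the same $g$. The additional hypothesis says that $L\lambda\le u^{1/3}$, so $16^gL^2\lambda=O(R)$ in the same way.

(iii) Deleting rows cannot make inadmissible weights admissible. We may therefore assume that $r=\lfloor cR\rfloor$. For large $C$ we have $r\ge\max(L,\,cR/2,\,1/c)$. From $R^2\le LM\lambda$ and $L\lambda^3\le M$ we obtain

$$R\le M,\qquad R^3\le LM^2.\tag{4.7}$$

Put $h:=\lceil8r/L\rceil$ and $n:=hL$. Then $8r\le n\le9r\le M$, and $h\le n/2$ because $L\ge2$. Divide the first $n$ positions into groups $S_1,\dots,S_h$ of size $L$. Let $Z$ have columns

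$$\zeta_i:=L^{-1/2}\sum_{j\in S_i}\varphi_j.$$

Our plan is to choose $\Delta$ so that most of these group sums nearly vanish after projection.

We apply Lemma 3.4 with $\delta:=\sqrt{cL/r}$ and $x:=cn$. By (4.7), $\delta^{-2}\le u$ and $\theta\le9c^3$. Moreover,

$$rh\log(2/\delta)\le\frac{9r^2}L\log u\le9c^2B,$$

so the hypotheses hold for small $c$. The terms in the conclusion satisfy

$$\delta^2rh=cn,\qquad\frac{\theta M^2}N=\frac{nr^2}{LN}\le c^2n\frac BN\le c^2n,\qquad\theta r\le2c^3n.$$

Hence, with probability at least $1-2e^{-cn}$, there is a set $\Delta$ disjoint from the groups such that

$$\sum_{i=1}^h\|P_\Delta\zeta_i\|_2^2\le4C_2cn.\tag{4.8}$$

Take the first such $\Delta$ in a fixed ordering. It depends only on $Z$ and the last $N-M$ columns.

Let $V$ be the space of vectors that are supported on the first $n$ positions and have sum zero on every group. The restriction of $\Phi$ to $V$ is independent of $Z$ and of the last $N-M$ columns. For a set $T$ of $\lceil3n/4\rceil$ of the first $n$ positions, let $V_T$ consist of the vectors in $V$ supported on $T$. Then

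$$\dim V_T\ge3n/4-h\ge n/4\ge2r.$$

Conditionally on $Z$ and the last $N-M$ columns, the restriction of $P_\Delta\Phi$ to $V_T$ is an $r\times\dim V_T$ Gaussian matrix in orthonormal bases. Apply Lemma 3.5 and take a union bound over at most $2^n$ sets $T$. Except with probability $2e^{-n}$, for every $T$ and every $b$ in the range of $P_\Delta$ there is $v\in V_T$ with

$$P_\Delta\Phi v=b,\qquad\|v\|_1\le\sqrt n\,\|v\|_2\le2\|b\|_2/c_0.\tag{4.9}$$

Now let $\tau\ge0$ be arbitrary. Let $T$ consist of the $\lceil3n/4\rceil$ positions of smallest weight among the first $n$, and let $\omega$ be the largest weight on $T$. At least $n/4$ of the first $n$ positions have weight at least $\omega$. Consequently, at least $h/8$ groups contain at least $L/8$ such positions. By (4.8), one of these groups, say $S_i$, satisfies

$$\|P_\Delta\zeta_i\|_2^2\le32C_2cL.$$

Let $\mathbf 1_{S_i}$ be its indicator vector. Apply (4.9) with $b:=P_\Delta\Phi\mathbf 1_{S_i}=\sqrt L\,P_\Delta\zeta_i$. For small $c$, the resulting $v$ has $\|v\|_1\le L/8$. Thus

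$$\|\tau v\|_1\le\omega L/8\le\|\tau\mathbf 1_{S_i}\|_1.$$

Since $P_\Delta\Phi(v-\mathbf 1_{S_i})=0$, there is a vector $x'$ supported on $\Delta$ such that $x^*:=\mathbf 1_{S_i}+x'$ satisfies $\Phi x^*=\Phi v$. The vector $x^*$ has exactly $L$ nonzero entries outside $\Delta$, and $\|\tau v\|_1\le\|\tau x^*\|_1$. Also $v\ne x^*$, because $v$ has sum zero on $S_i$. So $\tau$ is not admissible for $\Delta$.

The total failure probability is at most $4e^{-cn}\le4e^{-c^2R}$. ∎

# CHAPTER 5: CONCLUSION

A single Gaussian matrix can exploit every sufficiently complete support estimate at a cost of asymptotically one measurement per known position. Recovery is by weighted $\ell_1$-minimization or by IRLS. In general, this requires weights that vary outside the estimate. In the range of Theorem 1, the remaining overhead has order exactly $\sqrt{LM\log(N/M)/\log(M/L)}$. The count (1.3) for a fixed estimate therefore extends to all estimates in its leading term, but not in its second term.

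The results have several limits. The lower bound in Theorem 1 concerns Gaussian matrices, and we do not know whether a specially designed matrix can do better. Computing the weights in polynomial time adds a term $L^2\log(eN/L)$ to the overhead, which matters when $L$ is large. With noisy data, (4.3) controls the coefficients on $D$ only through the smallest singular value of the corresponding columns. That value can be very small when $m$ is close to $M$. Finally, the constants have not been optimized, and the algorithm has not been tested numerically.
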